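\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
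\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Sharp Convergence Conditions for Approximate Message Passing with Unitary Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with unitary transformation (UT-AMP) was introduced by Guo and Xi, whose main theorem states that it converges for any matrix $\bA$ when the prior is Gaussian. We prove that the same algorithm, with no damping and with its adaptive variance updates, converges geometrically for any $\bA$, any observation and any initialization whenever the prior $e^{-f}$ satisfies $\mu\bI\preceq\nabla^2f\preceq2\mu\bI$ for some $\mu>0$. The constant $2$ is optimal. We also give a necessary condition for convergence with any $\bA$, which excludes discrete, Bernoulli--Gaussian and Laplace priors.

For an arbitrary log-concave prior, we find a necessary and sufficient condition for the linear stability of a fixed point. It holds whenever the scalar $\alpha$ of Guo and Xi is at least $1/4$, and this constant is optimal too. The condition shows that the original theorem can fail for Gaussian priors with unequal variances, and it leads to a one-line safeguard that gives convergence for all Gaussian priors.
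\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} consider the estimation of a length-$N$ vector $\bx$ with prior $p(\bx)$ from
\begin{equation}
\by=\bA\bx+\mathbf{n}, \label{model}
\end{equation}
where $\bA\ne\mathbf{0}$ is a known $M\times N$ matrix and $\mathbf{n}\sim\mathcal{N}(\mathbf{0},\sigma^2\bI)$ with $\sigma>0$. Approximate message passing (AMP) \cite{dmm} does this at a low cost per iteration, but it can diverge unless $\bA$ resembles an i.i.d.\ matrix. Guo and Xi \cite{gx} proposed to run AMP after multiplying (\ref{model}) by the conjugate transpose of the left singular matrix of $\bA$. The resulting algorithm, UT-AMP (later called UAMP), has since been used in sparse Bayesian learning \cite{sbl} and bilinear recovery \cite{bil}. Theorem 1 of \cite{gx} states that UT-AMP converges for any $\bA$ with Gaussian priors. Other priors were left open.

Related guarantees restrict the matrix, fix the variances, or change the algorithm. State evolution describes AMP and vector AMP for large random matrices \cite{bm}, \cite{vamp}. For an arbitrary $\bA$, Rangan \emph{et al.}\ \cite{rsfs} proved that generalized AMP with enough damping converges for Gaussian priors, and is locally stable for strictly convex penalties when its stepsizes are fixed. Fletcher \emph{et al.}\ \cite{gec} proved global convergence of expectation consistent inference for smooth strongly convex penalties, again with fixed variances. Their result on the variances concerns maximum a posteriori (MAP) estimation started at the minimizer. Other algorithms are obtained by redesigning the iteration around a free energy \cite{admm}, \cite{zs}. We know of no earlier global convergence theorem for UT-AMP with an arbitrary $\bA$ and a non-Gaussian prior.

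In this work, we prove such a theorem and show that its constant cannot be improved. Theorem \ref{t1} gives global geometric convergence for any $\bA$ when the curvature of $-\log p$ varies by a factor of at most $2$. It covers minimum mean square error (MMSE) and MAP estimation, and the elements of $\bx$ need not be independent. The main difficulty is that, for a non-Gaussian prior, the variances depend on the estimates, so they cannot be shown to converge first. Theorem \ref{t2} shows that any larger factor, and many familiar priors, admit periodic orbits. Theorem \ref{t3} gives the exact linear stability condition for every log-concave prior, with the variance updates included.

These results also correct \cite[Theorem 1]{gx}. That theorem allows unequal prior variances, but its proof updates each element of $\bx$ with the average posterior variance, which is valid only when the prior variances are equal. Section III-C gives a counterexample, and Section III-D gives a repair.

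Our proofs use several known ideas. The relation between AMP and the Arrow--Hurwicz method is from \cite{rsfs}. Energies with a bilinear cross term are standard for alternating descent--ascent \cite{bgp}, and so is the combination of a quadratic Lyapunov function with a sector bound \cite{lrp}. The upper covariance bound in Appendix A follows the argument of Cordero-Erausquin, Fradelizi and Maurey \cite{cfm}.

Notations: Vectors and matrices are bold and real. (A complex model with circular noise is a real model of twice the size.) We write $\preceq$ and $\prec$ for the positive semidefinite and positive definite orders, $\bH^+$ for the pseudoinverse, and $\|\bx\|_{\bK}^2=\bx^T\bK\bx$. For a random vector, $\Var$ denotes the trace of the covariance matrix.

\section{UT-AMP with MMSE and MAP Estimation}

Algorithm 1 is the algorithm of \cite{gx}. Unless MAP estimation is specified, $g_x(\bq,\tau_q)$ is the MMSE estimation function, i.e., the mean of the distribution proportional to $p(\bx)\mathcal{N}(\bx;\bq,\tau_q\bI)$. For MAP estimation with $p\propto e^{-f}$, it is the minimizer of $f(\bx)+\|\bx-\bq\|^2/(2\tau_q)$. In both cases $g_x'$ is the diagonal of the Jacobian with respect to $\bq$. The usual initialization has $\bs^{-1}=\mathbf{0}$, but we allow any value.

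\begin{algorithm}
\caption{UT-AMP}
Let $\bA=\mathbf{U}\bL\bV$ be a singular value decomposition, $\mathbf{r}=\mathbf{U}^T\by$ and $\bm{\lambda}=\bL\bL^T\mathbf{1}$. Choose $\tau_x^0>0$, $\bx^0$ and $\bs^{-1}$.

For $t=0,1,2,\ldots$

1. $\bm{\tau}_p=\tau_x^t\bm{\lambda}$

2. $\mathbf{p}=\bL\bV\bx^t-\bm{\tau}_p\cdot\bs^{t-1}$

3. $\bm{\tau}_s=\mathbf{1}./(\bm{\tau}_p+\sigma^2\mathbf{1})$

4. $\bs^t=\bm{\tau}_s\cdot(\mathbf{r}-\mathbf{p})$

5. $1/\tau_q=(1/N)\bm{\lambda}^T\bm{\tau}_s$

6. $\bq=\bx^t+\tau_q\bV^T\bL^T\bs^t$

7. $\tau_x^{t+1}=(\tau_q/N)\mathbf{1}^Tg_x'(\bq,\tau_q)$

8. $\bx^{t+1}=g_x(\bq,\tau_q)$

Here $\cdot$ and $./$ act elementwise.
\end{algorithm}

\section{Convergence of UT-AMP}

\subsection{Reformulation of UT-AMP}

Let $\bH=\bA^T\bA/\sigma^2$ have eigenvalues $h_1,\ldots,h_N$, let $\bb=\bA^T\by/\sigma^2$, and define
\begin{equation}
\gamma(v)=\frac1N\sum_{i=1}^N\frac{h_i}{1+vh_i},\qquad \alpha(v)=v\gamma(v).
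\end{equation}
For $v>0$, $\gamma(v)$ is decreasing, $\alpha(v)$ is increasing, and $0<\alpha(v)<1$. Put $v_t=\tau_x^t$, $\gamma_t=\gamma(v_t)$ and $\bu^t=\bV^T\bL^T\bs^t$. Line 5 says $\tau_q=1/\gamma_t$. Lines 1--4 say
\[
(\sigma^2\bI+v_t\bL\bL^T)\bs^t=\mathbf{r}-\bL\bV\bx^t+v_t\bL\bL^T\bs^{t-1}.
\]
Multiplying by $\bV^T\bL^T/\sigma^2$, we can write UT-AMP as
\begin{align}
&\bu^t+v_t\bH(\bu^t-\bu^{t-1})=\bb-\bH\bx^t, \label{eu}\\
&\bx^{t+1}=g_x(\bx^t+\bu^t/\gamma_t,\,1/\gamma_t), \label{ex}
\end{align}
together with Line 7. The state is $(\bx^t,\bu^{t-1},v_t)$, and $\bu^{t-1}$ always lies in the range of $\bH$. Convergence of the state implies that of $\bs^t$, since $\sigma^2\bs^t=\mathbf{r}-\bL\bV(\bx^t+v_t(\bu^t-\bu^{t-1}))$.

\subsection{Global Convergence for Any Matrix}

For $\mu>0$, let $\alpha_\mu$ be the value of $\alpha(v)$ at the unique solution of $\alpha(v)+\mu v=1$. It is the scalar $\alpha$ of \cite{gx} for the prior $\mathcal{N}(\mathbf{0},\bI/\mu)$.

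\begin{thm}\label{t1}
Let $p\propto e^{-f}$, where $f$ is twice continuously differentiable and, for some $\mu>0$,
\begin{equation}
\mu\bI\preceq\nabla^2f(\bx)\preceq2\mu\bI\quad\text{for all }\bx. \label{curv}
\end{equation}
For any $\bA$, $\by$ and $\sigma$, UT-AMP has a unique fixed point, and from any initialization its state converges to that point with error $O(\rho^t)$, where $\rho<1$ depends only on $\alpha_\mu$. With the MAP estimation function, $\bx^t$ converges to the MAP estimate with error $O(\rho^t)$.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\textbf{Remarks}:
\begin{itemize}
\item The argument in \cite{gx} treats the case $\nabla^2f=\mu\bI$.
\item The rate $\rho$ does not otherwise depend on the size, rank or condition number of $\bA$. The constant in $O(\rho^t)$ may depend on the problem and the initialization.
\item For MMSE estimation with a non-Gaussian prior, the fixed point is in general an approximation to the posterior mean. We make no claim about its accuracy.
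\end{itemize}

\subsection{Sharpness of the Condition}

In the next theorem the elements of $\bx$ are i.i.d.\ with distribution $p$, and $g(q,\tau)$ is the scalar MMSE estimation function.

\begin{thm}\label{t2}
Suppose that, for some $\tau$, $q_1$ and $q_2$,
\begin{equation}
\frac{g'(q_1,\tau)}{1+g'(q_1,\tau)}>2g'(q_2,\tau). \label{bad}
\end{equation}
Then there are $N$, $\by$ and an invertible diagonal $\bA$ for which UT-AMP has an orbit of period two. Condition (\ref{bad}) holds if $p$ is not a point mass and any of the following is true:
\begin{enumerate}
\item two of the tilted distributions proportional to $e^{\xi x}p(x)$ have finite variances whose ratio exceeds $2$;
\item the support of $p$ is bounded above or below;
\item $p$ has an atom.
\end{enumerate}
For every $\kappa>2$, it holds for some smooth $p\propto e^{-f}$ with $1\le f''\le\kappa$. Hence the constant $2$ in (\ref{curv}) is optimal.
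\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

The three cases include Laplace priors, uniform priors, and discrete or Bernoulli--Gaussian priors, respectively. For i.i.d.\ priors, convergence for all $\bA$, $\by$ and initializations therefore requires that the tilted variances stay within a factor of $2$, and it is guaranteed if $f''>0$ stays within a factor of $2$.

Failure also occurs with Gaussian priors and the usual initialization. Take $N=10$, $M=1$, $\bA=[10,0,\ldots,0]$, $\sigma=1$ and $y=0$. Let the elements of $\bx$ be independent zero-mean Gaussians, the first with variance $9/11$ and the others with variance $1/19$. If $\tau_x^0=0.09$, then $\tau_q=1$ and $\tau_x^t=0.09$ for all $t$, and
\[
u_1^t=0.9u_1^{t-1}-10x_1^t,\qquad x_1^{t+1}=0.45(x_1^t+u_1^t).
\]
The characteristic polynomial $\eta^2+3.15\eta+0.405$ has a root below $-3$. The iteration diverges whenever $\bs^{-1}=\mathbf{0}$ and $x_1^0\ne0$.

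\subsection{Log-Concave Priors and General Gaussian Priors}

For a vector $\bxi$ and $\gamma>0$, let
\begin{equation}
\pi_{\bxi,\gamma}(\bx)\propto p(\bx)\exp\big(\bxi^T\bx-\gamma\|\bx\|^2/2\big). \label{tilt}
\end{equation}
Let $\mm$ be its mean, $\nu=\Var(\bx)/N$ its average variance, and $\ell=\sqrt{2N\nu}$. Let $\bC$ be the covariance matrix under $\pi_{\bxi,\gamma}$ of the length-$(N+1)$ vector $(\bx,\|\bx-\mm\|^2/\ell)$. Lines 7 and 8 return $\nu$ and $\mm$ for $\bxi=\gamma_t\bx^t+\bu^t$ and $\gamma=\gamma_t$.

At a fixed point with variance $v$, write $\gamma=\gamma(v)$ and $\alpha=\alpha(v)=\tau_x/\tau_q$, evaluate $\bC$ there, and set
\[
\bG=\Diag(\gamma\bI,\hat\gamma),\qquad \hat\gamma=\frac1N\sum_{i=1}^N\frac{vh_i^2}{(1+vh_i)^2}\in(0,\gamma).
\]
We call the fixed point \emph{stable} if the Jacobian of the full state update has spectral radius below one. A stable fixed point attracts nearby states geometrically.

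\begin{thm}\label{t3}
Let $\bA$ be arbitrary.

(a) For any log-concave prior density, a fixed point of UT-AMP is stable if and only if
\begin{equation}
\bC^{-1}+\bG\succ\Diag\big(\bH(\bI+2v\bH)^{-1},0\big). \label{crit}
\end{equation}
This holds whenever $\alpha\ge1/4$.

(b) For a Gaussian prior with covariance $\bS\succ\mathbf{0}$, there is a unique fixed point, and its estimate is the posterior mean. UT-AMP converges from every initialization if and only if
\begin{equation}
\bS^{-1}+2\gamma\bI\succ\bH(\bI+2v\bH)^{-1}. \label{gcrit}
\end{equation}
The same is true if only $\bs^{-1}=\mathbf{0}$ is allowed.

(c) Every $\alpha\in(0,1/4)$ occurs in a problem with diagonal $\bS$ that violates (\ref{gcrit}). For every $\kappa>2$, some problem with diagonal $\bS$ and $\bI\preceq\bS^{-1}\preceq\kappa\bI$ violates (\ref{gcrit}).
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

Part (a) suggests a safeguard with no tuning parameter and no extra matrix--vector product.

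\begin{cor}\label{c1}
In each iteration, first compute $\tau_q=1/\gamma(\tau_x^t)$, then use $\max\{\tau_x^t,\tau_q/4\}$ in place of $\tau_x^t$ in Line 1, and skip Line 5. This leaves the fixed points unchanged. For any $\bA$, the safeguarded algorithm converges from every initialization for every Gaussian prior, and all its fixed points are stable for every log-concave prior density.
\end{cor}
\begin{proof}
See Appendix D.
\end{proof}

\section{Conclusion}
We have shown that UT-AMP converges globally for any matrix when the curvature of the negative log-prior varies by a factor of at most $2$, and that no larger factor suffices. For all log-concave priors, we have found the exact linear stability condition and the sharp threshold $\alpha=1/4$. The latter result is local for non-Gaussian priors. An exact description of the individual priors that give global convergence for any matrix remains open.

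\appendices
\section{Covariance Bounds}

A change $(d\bxi,d\gamma)$ changes $\log\pi_{\bxi,\gamma}$ by $(d\bxi-\mm\,d\gamma)^T(\bx-\mm)-\frac12d\gamma\|\bx-\mm\|^2$ plus a constant. Since $\ell^2=2\E\|\bx-\mm\|^2$, differentiation under the integral gives
\begin{equation}
\begin{bmatrix}d\mm\\ d\ell\end{bmatrix}
=\bC\begin{bmatrix}d\bxi-\mm\,d\gamma\\ -\ell\,d\gamma/2\end{bmatrix}. \label{diff}
\end{equation}
If $p$ is a density, then $\bC\succ\mathbf{0}$.

\begin{lem}\label{lcov}
Write $\pi_{\bxi,\gamma}=e^{-W}$, and suppose that $W(\bx)-k\|\bx\|^2/2$ is convex, possibly with infinite values, for some $k>0$. Then $\bC\preceq\bI/k$. If also $W$ is twice continuously differentiable with $\nabla^2W\preceq k'\bI$, then $\bC\succeq\bI/k'$.
\end{lem}
\begin{proof}
Let $F=\ba^T\bx+a_0\|\bx-\mm\|^2/\ell$. Then $\Var F$ is the quadratic form of $\bC$ at $(\ba,a_0)$, $\E\nabla F=\ba$, and $\Var\nabla F=2a_0^2$. Put $Q=\|\ba\|^2+a_0^2$.

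For the upper bound we may assume that $W$ is smooth and finite. Indeed, convolution with $\mathcal{N}(\mathbf{0},\epsilon\bI)$ replaces $k$ by $k/(1+k\epsilon)$, and the moments converge as $\epsilon\to0$. We use two known facts. The first is the Poincar\'e inequality $k\Var\psi\le\E\|\nabla\psi\|^2$ \cite{bl}. The second is that, with $\mathcal{L}\psi=\Delta\psi-\nabla W^T\nabla\psi$, the functions $\mathcal{L}\psi$ with $\psi$ smooth and compactly supported are dense among the zero-mean functions in $L^2(e^{-W})$ \cite{cfm}. Integration by parts, followed by the Poincar\'e inequality for each element of $\nabla\psi$, gives
\begin{align*}
\E(\mathcal{L}\psi)^2&=\E\|\nabla^2\psi\|_{\mathrm{Frob}}^2+\E[\nabla\psi^T\nabla^2W\nabla\psi]\\
&\ge k\big(2\Var\nabla\psi+\|\E\nabla\psi\|^2\big).
\end{align*}
Split each gradient into its mean and its fluctuation. The Cauchy--Schwarz inequality gives
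\begin{align*}
(\E[F\mathcal{L}\psi])^2&=(\E[\nabla F^T\nabla\psi])^2\\
&\le Q\big(\|\E\nabla\psi\|^2+2\Var\nabla\psi\big)\le\frac Qk\E(\mathcal{L}\psi)^2.
\end{align*}
By density, $\Var F\le Q/k$.

For the lower bound, let $\bw=\ba+a_0(\bx-\mm)/\ell$ and $Y=\bw^T\nabla W-\operatorname{div}\bw$. Integration by parts gives $\E Y=0$, $\E[FY]=\E[\bw^T\nabla F]=Q$, and
\[
\E Y^2=\E[\bw^T\nabla^2W\bw]+\frac{a_0^2}{2\nu}\le k'\Big(\|\ba\|^2+\frac{a_0^2}2\Big)+\frac{a_0^2}{2\nu}.
\]
Also $Q^2\le\Var F\cdot\E Y^2$. The case $a_0=0$ shows that $\nu\ge1/k'$. Hence $\E Y^2\le k'Q$ in general, and $\Var F\ge Q/k'$.
\end{proof}

\section{Proof of Theorem 1}

Rescaling $\bx$ and $\bA$, we assume $\mu=1$. We first confine the variances to an interval. We then construct an energy for the estimates that tolerates their remaining fluctuations, and finally add a term that controls the variances themselves.

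\subsection{Range of the Variances}

Let $T_c(v)=1/(\gamma(v)+c)$ for $c=1,2$. We have
\begin{equation}
T_2(v_t)\le v_{t+1}\le T_1(v_t). \label{sand}
\end{equation}
For MMSE estimation this follows from Lemma \ref{lcov}. For MAP estimation it follows from $v_{t+1}=N^{-1}\tr(\nabla^2f(\bx^{t+1})+\gamma_t\bI)^{-1}$.

Each $T_c$ is increasing, and $v/T_c(v)=\alpha(v)+cv$ increases from $0$ to $\infty$. So $T_c$ has a unique fixed point $\bar v_c$, to which all its orbits converge monotonically. By (\ref{sand}), the distance from $v_t$ to $J=[\bar v_2,\bar v_1]$ tends to zero. For $v\in J$,
\begin{equation}
v\in[T_2(v),T_1(v)]\subseteq J. \label{inJ}
\end{equation}
Put $\underline\gamma=\gamma(\bar v_1)=1/\bar v_1-1=\alpha_\mu/(1-\alpha_\mu)$. Since $2\bar v_2=1-\alpha(\bar v_2)\ge1-\alpha(\bar v_1)=\bar v_1$, we have $\gamma(\bar v_2)=1/\bar v_2-2\le2\underline\gamma$.

Next, $\alpha(v_t)-\alpha(v_{t+1})=j_t(v_t-v_{t+1})$, where
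\[
j_t=\frac1N\sum_{i=1}^N\frac{h_i}{(1+v_th_i)(1+v_{t+1}h_i)}\le\gamma_t\big(1-\alpha(v_{t+1})\big).
\]
The bound is Chebyshev's sum inequality, as $h/(1+v_th)$ increases with $h$ and $1/(1+v_{t+1}h)$ decreases. Monotonicity of $\alpha(\cdot)$ and $\gamma(\cdot)$ gives $\alpha(v_{t+1})\ge\gamma_t\min\{v_t,v_{t+1}\}$. It follows that $(\gamma_t,v_t,v_{t+1},j_t)$ approaches the compact set $\mathcal{K}$ of all $(\gamma,v,v',j)$ with
\begin{equation}
\begin{gathered}
\underline\gamma\le\gamma\le2\underline\gamma,\qquad 0\le j\le\frac{2\gamma}{\gamma+2},\\
v,v'\in\Big[\frac1{\gamma+2},\frac1{\gamma+1}\Big].
\end{gathered} \label{K}
\end{equation}

Let $\zeta$ be one sixth of the maximum of $\gamma/(\gamma+2)^2$ on $[\underline\gamma,2\underline\gamma]$. The derivative of the logarithm of this function with respect to $\log\gamma$ lies in $[-1,1]$. Hence, on $\mathcal{K}$,
\begin{equation}
\zeta=\frac{c\gamma}{(\gamma+2)^2}\quad\text{for some }c\in[1/6,1/3]. \label{zeta}
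\end{equation}

\subsection{A Fixed Point and the Error Recursion}

For MAP estimation, let $\bx^*$ solve $\nabla f(\bx^*)+\bH\bx^*=\bb$.

For MMSE estimation, Lemma \ref{lcov} gives
\begin{equation}
(\gamma+1)\bI\preceq\bC^{-1}\preceq(\gamma+2)\bI. \label{Cb}
\end{equation}
The map $\bxi\mapsto\mm$ is the gradient of a smooth strongly convex function, so $(\mm,\gamma)$ are smooth global coordinates for (\ref{tilt}). The function $\bz(\mm,\gamma)=\bxi-\gamma\mm$ has a symmetric Jacobian in $\mm$ that lies between $\bI$ and $2\bI$. Thus $\bz(\mm,\gamma)+\bH\mm=\bb$ has a unique solution $\mm_\gamma$, continuous in $\gamma$. By (\ref{inJ}), the map $v\mapsto\nu(\mm_{\gamma(v)},\gamma(v))$ sends $J$ into itself, so it has a fixed point $v^*$. Let $\gamma^*=\gamma(v^*)$ and $\bx^*=\mm_{\gamma^*}$.

In both cases let $\bu^*=\bb-\bH\bx^*$. For MMSE estimation, $(\bx^*,\bu^*,v^*)$ is a fixed point of UT-AMP. Define $\tilde\bx^t=\bx^t-\bx^*$, $\tilde\bu^t=\bu^t-\bu^*$, and
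\begin{equation}
\bm{\delta}^t=\tilde\bx^{t+1}-\tilde\bx^t,\qquad \tilde\bz^t=\tilde\bu^t-\gamma_t\bm{\delta}^t. \label{zdef}
\end{equation}
By (\ref{ex}), $\tilde\bz^t$ equals $\nabla f(\bx^{t+1})-\nabla f(\bx^*)$ for MAP estimation, and $\bz(\bx^{t+1},\gamma_t)-\bz(\bx^*,\gamma^*)$ for MMSE estimation. By (\ref{eu}),
\begin{equation}
(\bI+v_t\bH)\tilde\bu^t=v_t\bH\bw^t,\qquad \bw^t=\tilde\bu^{t-1}-\tilde\bx^t/v_t. \label{err}
\end{equation}

\subsection{An Energy for the Estimates}

Let $\theta_t=\alpha(v_t)+\zeta$, and define
\begin{align*}
P_t(\bx,\bu)&=\gamma_t\|\bx\|^2+\theta_t\bx^T\bu+v_t\|\bu\|^2,\\
E_t&=P_t(\tilde\bx^t,\tilde\bu^t)+\tfrac12\|\tilde\bu^t\|_{\bH^+}^2,\\
S_t&=(\tilde\bz^t-\tilde\bx^{t+1})^T(\tilde\bz^t-2\tilde\bx^{t+1}).
\end{align*}
On $\mathcal{K}$ we have $\zeta<1/(\gamma+1)\le1-\gamma v$ and $\zeta<\gamma v$, so $(\gamma v+\zeta)^2<2\gamma v$. Hence, for large $t$, $0<\theta_t<1$ and $P_t$ is uniformly positive definite. From now on $t$ is large.

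We first show that
\begin{equation}
E_t\le P_t(\tilde\bx^t,\bw^t)+\tfrac12\|\tilde\bu^{t-1}\|_{\bH^+}^2. \label{half}
\end{equation}
Work in an orthonormal eigenbasis of $\bH$ and drop the index $t$. Let $x,w,u,u_-$ be the coordinates of $\tilde\bx^t,\bw^t,\tilde\bu^t,\tilde\bu^{t-1}$ for an eigenvalue $h$. If $h=0$, then $u=u_-=0$, and the right side exceeds the left by $(1-\theta)x^2/v$. If $h>0$, then (\ref{err}) gives $w=u+u/(vh)$ and $x=v(u_--u)-u/h$. The excess is then
\[
\frac{(u_-+\theta u)^2+(1-\theta)(3+\theta)u^2}{2h}+\frac{(1-\theta)u^2}{vh^2}\ge0.
\]
This proves (\ref{half}). Applying it at time $t+1$ gives
\begin{equation}
E_t-E_{t+1}\ge D_t-2S_t, \label{desc}
\end{equation}
where $D_t=P_t(\tilde\bx^t,\tilde\bu^t)-P_{t+1}(\tilde\bx^{t+1},\bw^{t+1})+2S_t$.

To compute $D_t$, write $(\gamma,v,v',j)=(\gamma_t,v_t,v_{t+1},j_t)$. Let $x,z,\delta$ be corresponding coordinates of $\tilde\bx^{t+1},\tilde\bz^t,\bm{\delta}^t$. The coordinates of $\tilde\bx^t$ and $\tilde\bu^t$ are $x-\delta$ and $u=z+\gamma\delta$, and
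\[
P_{t+1}(x,u-x/v')=\frac{1-\zeta}{v'}x^2-(2-\theta_{t+1})xu+v'u^2.
\]
Using $\theta_t-\theta_{t+1}=j(v-v')$ and $\theta_t=\gamma v+\zeta$, we find that $D_t$ is the sum over the coordinates of
\begin{align}
D={}&2(z-x)^2+\Big(\gamma+2-\frac{1-\zeta}{v'}\Big)x^2+\gamma\delta^2\nonumber\\
&-(\gamma v'+\zeta)\delta u+(v-v')u(z+jx). \label{D}
\end{align}

\begin{lem}\label{lD}
At every point of $\mathcal{K}$, $D$ is a positive definite quadratic form in $(x,z,\delta)$.
\end{lem}
\begin{proof}
With the other variables fixed, $D$ is concave in $v'$. So it suffices to treat the two endpoints of the range of $v'$. Put $e=z-x$, $s=|e|+|x|$, $\omega=v-v'$ and $\vartheta=\gamma v'+\zeta$. Then
\begin{align*}
D={}&2e^2+\Big(\gamma+2-\frac{1-\zeta}{v'}\Big)x^2+\omega z(z+jx)\\
&+\gamma(1-\vartheta)\delta^2-\delta\big[\vartheta z-\omega\gamma(z+jx)\big].
\end{align*}
With $n=(\gamma+1)(\gamma+2)^2$, (\ref{K}) gives
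\begin{equation}
|\omega|(1+j)\le\Omega:=(3\gamma+2)/n\le1/(\gamma+2). \label{Om}
\end{equation}

\textbf{Case 1}: $v'=1/(\gamma+1)$. The coefficient of $x^2$ in the second term is at least $1$, and $2e^2+x^2\ge\frac23s^2$. Also $|z|\le s$, $|z+jx|\le(1+j)s$, and by (\ref{zeta}),
\[
\vartheta\le\bar\vartheta:=\gamma(3\gamma^2+13\gamma+13)/(3n).
\]
Therefore
\[
D\ge(\tfrac23-\Omega)s^2-(\bar\vartheta+\gamma\Omega)s|\delta|+\gamma(1-\bar\vartheta)\delta^2.
\]
Multiplied by $3n$, the right side is $p_1s^2-\gamma p_2s|\delta|+\gamma p_3\delta^2$, where
\begin{gather*}
p_1=2\gamma^3+10\gamma^2+7\gamma+2,\\
p_2=3\gamma^2+22\gamma+19,\qquad p_3=2\gamma^2+11\gamma+12.
\end{gather*}
It is positive definite because
\[
4p_1p_3-\gamma p_2^2=7\gamma^5+36\gamma^4-6\gamma^3-32\gamma^2+63\gamma+96>0.
\]
Indeed, the negative terms are outweighed by the constant term if $\gamma\le1$, and by the first two terms if $\gamma\ge1$.

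\textbf{Case 2}: $v'=1/(\gamma+2)$. Now $\omega\ge0$. Let $a=\gamma/(\gamma+2)$ and $B=1+c(1-a)/2$, with $c$ from (\ref{zeta}). The coefficient of $x^2$ in the second term is $ca$, $\vartheta=aB$, and $\gamma(1-\vartheta)=a(2-ca)$. Since $zx\ge-e^2/4$ and $\omega j\le1$, we have $\omega z(z+jx)\ge-e^2/2$. The bracket multiplying $\delta$ equals
\[
(aB-\omega\gamma)e+\big(aB-\omega\gamma(1+j)\big)x.
\]
By (\ref{Om}), both coefficients lie in $[0,aB]$. Thus
\begin{align*}
D&\ge\tfrac32e^2+cax^2-aBs|\delta|+a(2-ca)\delta^2\\
&\ge a\Big[\frac{c\,s^2}{1+2ca/3}-Bs|\delta|+(2-ca)\delta^2\Big].
\end{align*}
It remains to show $B^2(1+2ca/3)<4c(2-ca)$. We have
\[
\frac B{2-ca}=\frac12\Big(1+\frac c{2-ca}\Big)\le\frac1{2-c}.
\]
Since $B\le1+2c(1-a)/3$, the arithmetic--geometric mean inequality gives $B(1+2ca/3)\le(1+c/3)^2$. So it suffices that $(1+c/3)^2<4c(2-c)$. This holds at $c=1/6$, where it reads $361/324<11/9$, and at $c=1/3$, where it reads $100/81<20/9$. By convexity it holds in between.
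\end{proof}

By compactness and continuity, there is $\epsilon>0$, depending only on $\underline\gamma$, such that for large $t$
\[
D_t\ge\epsilon\big(\|\tilde\bx^{t+1}\|^2+\|\tilde\bz^t\|^2+\|\bm{\delta}^t\|^2\big).
\]
From (\ref{err}), $\|\tilde\bu^{t+1}\|\le\|\bw^{t+1}\|$ and $\|\tilde\bu^{t+1}\|_{\bH^+}^2\le v_{t+1}\|\bw^{t+1}\|^2$. Also $\bw^{t+1}=\tilde\bz^t+\gamma_t\bm{\delta}^t-\tilde\bx^{t+1}/v_{t+1}$. Hence there is $\epsilon'>0$, depending only on $\underline\gamma$, such that for large $t$
\begin{equation}
E_t-E_{t+1}\ge\epsilon'E_{t+1}-2S_t. \label{desc2}
\end{equation}

For MAP estimation, $\tilde\bz^t=\mathbf{F}\tilde\bx^{t+1}$, where $\mathbf{F}$ is an average of $\nabla^2f$ over a segment. Since $\bI\preceq\mathbf{F}\preceq2\bI$, we have $S_t\le0$, and (\ref{desc2}) proves the MAP statement.

\subsection{Coupling with the Variance}

For MMSE estimation, $S_t$ may be positive because $\gamma_t\ne\gamma^*$. Fix $0<\gamma_l<\underline\gamma$ and $\gamma_u>2\underline\gamma$, to be specified below. Then $[\gamma_l,\gamma_u]$ contains $\gamma^*$, and contains $\gamma_t$ for large $t$. Define
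\[
\phi=\log(\gamma+\tfrac32),\qquad \chi=\phi+\log\nu.
\]
Join $(\bx^*,\gamma^*)$ to $(\bx^{t+1},\gamma_t)$ by the path on $[0,1]$ along which $\mm$ and $\phi$ are affine. Let $\tilde\phi_t$ and $\tilde\chi_t$ be the increments of $\phi$ and $\chi$, and let a dot denote the derivative along the path.

By (\ref{diff}), $\bC^{-1}(\dot\mm,\dot\ell)=(\dot\bz+\gamma\dot\mm,-\ell\dot\gamma/2)$. By (\ref{Cb}), $\bC^{-1}-(\gamma+\frac32)\bI$ has norm at most $\frac12$. Since $\dot\gamma=(\gamma+\frac32)\dot\phi$ and $\dot\ell=\ell(\dot\chi-\dot\phi)/2$, we obtain
\[
\|\dot\bz-\tfrac32\dot\mm\|^2+\tfrac14(\gamma+\tfrac32)^2\ell^2\dot\chi^2\le\tfrac14\big(\|\dot\mm\|^2+\dot\ell^2\big).
\]
Using $\ell^2=2N\nu$ and $(\dot\chi-\dot\phi)^2\le9\dot\chi^2+\frac98\dot\phi^2$, this gives
\begin{align*}
\|\dot\bz-\tfrac32\dot\mm\|^2-\tfrac14\|\dot\mm\|^2
&\le\frac{N\nu}8\Big[\frac98\dot\phi^2-4\gamma(\gamma+3)\dot\chi^2\Big]\\
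&\le c_1\dot\phi^2-c_2\dot\chi^2.
\end{align*}
Here we used $1/(\gamma_u+2)\le\nu\le1/(\gamma_l+1)$, and
\[
c_1=\frac{9N}{64(\gamma_l+1)},\qquad c_2=\frac{N\gamma_l(\gamma_l+3)}{2(\gamma_u+2)}.
\]
Integrate over the path. The derivatives $\dot\mm$ and $\dot\phi$ are constant, and Jensen's inequality applies to the other two squares. Thus
\begin{equation}
S_t=\|\tilde\bz^t-\tfrac32\tilde\bx^{t+1}\|^2-\tfrac14\|\tilde\bx^{t+1}\|^2\le c_1\tilde\phi_t^2-c_2\tilde\chi_t^2. \label{St}
\end{equation}

Let $R=2\gamma_u/3$. Since $|v\,d\gamma(v)/dv|\le\gamma(v)$, the map $\log v\mapsto\log(\gamma(v)+\frac32)$ has Lipschitz constant at most $R/(R+1)$ where $\gamma(v)\le\gamma_u$. As $\log(v_{t+1}/v^*)=\tilde\chi_t-\tilde\phi_t$,
\[
|\tilde\phi_{t+1}|\le\frac R{R+1}|\tilde\phi_t|+\frac1{R+1}\,R|\tilde\chi_t|.
\]
Convexity of the square gives $(R+1)\tilde\phi_{t+1}^2\le R\tilde\phi_t^2+R^2\tilde\chi_t^2$. Substituting in (\ref{St}),
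\begin{equation}
S_t\le c_3(\tilde\phi_t^2-\tilde\phi_{t+1}^2)-c_4\tilde\phi_{t+1}^2, \label{St2}
\end{equation}
where $c_3=c_1+c_2/R$ and $c_4=c_2/R^2-c_1$. At $(\gamma_l,\gamma_u)=(\underline\gamma,2\underline\gamma)$ we have $c_2/(R^2c_1)=1+3/\underline\gamma>1$. We can therefore choose $\gamma_l$ and $\gamma_u$, depending only on $\underline\gamma$, so that $c_4>0$.

Let $\mathcal{V}_t=E_t+2c_3\tilde\phi_t^2$. By (\ref{desc2}) and (\ref{St2}), for large $t$,
\[
\mathcal{V}_t-\mathcal{V}_{t+1}\ge\min\{\epsilon',c_4/c_3\}\,\mathcal{V}_{t+1}.
\]
The factor $N$ cancels in $c_4/c_3$. So $\tilde\bx^t$, $\tilde\bu^t$ and $\gamma_t-\gamma^*$ are $O(\rho^t)$, where $\rho=(1+\min\{\epsilon',c_4/c_3\})^{-1/2}$ depends only on $\alpha_\mu$. The same holds for $v_t-v^*$, because $v_{t+1}=\nu(\bx^{t+1},\gamma_t)$ and $\nu$ is smooth. Every orbit converges to the chosen fixed point, so that point is unique. \qed

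\section{Proof of Theorem 2}

Condition (\ref{bad}) implies that $p$ is not a point mass, so $g'>0$. Fix $\tau$, drop it from the notation, and put $\gamma=1/\tau$. Define
\[
q^\pm=q_1\pm\epsilon,\quad m^\pm=g(q^\pm),\quad u^\pm=\gamma(q^\pm-m^\mp).
\]
As $\epsilon\to0$, the ratio $k=(m^+-m^-)/(u^+-u^-)$ tends to $\tau g'(q_1)/(1+g'(q_1))$. Fix $\epsilon>0$ so small that $k>2\tau g'(q_2)$. Let
\[
v=\frac\tau N\big[g'(q^+)+g'(q^-)+(N-2)g'(q_2)\big].
\]
As $N\to\infty$, $\gamma v\to g'(q_2)\in(0,1/2)$. Choose $N$ so that $k>2v$ and $2<N\gamma v<N-2$. Let $h=1/(k-2v)$, and choose $h_0>0$ with
\[
\frac{2vh}{1+vh}+\frac{(N-2)vh_0}{1+vh_0}=N\gamma v.
\]
Then $\bH=\Diag(h,h,h_0,\ldots,h_0)$ has $\gamma(v)=\gamma$. By the choice of $h$, the two numbers
\[
u^\pm+vh(u^\pm-u^\mp)+hm^\mp
\]
are equal. Let $b_1=b_2$ be their common value. Put $m_0=g(q_2)$, $u_0=\gamma(q_2-m_0)$, and $b_i=u_0+h_0m_0$ for $i\ge3$. Take $\bA=\sigma\bH^{1/2}$ and $\by=\sigma\bH^{-1/2}\bb$. By (\ref{eu}), (\ref{ex}) and Line 7, one iteration from
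\begin{align*}
\bx^t&=(m^+,m^-,m_0,\ldots,m_0),\\
\bu^{t-1}&=(u^+,u^-,u_0,\ldots,u_0),\qquad v_t=v
\end{align*}
exchanges the first two elements of both vectors and preserves $v$. The next iteration exchanges them back. Since $m^+\ne m^-$, the period is two.

We now verify (\ref{bad}) in the three cases.

\textbf{Case 1}: As $\tau\to\infty$, $\tau g'(\tau\xi,\tau)$ tends to the variance of the tilt $e^{\xi x}p(x)$, by dominated convergence. In particular $g'(\tau\xi,\tau)\to0$, and (\ref{bad}) holds for large $\tau$.

\textbf{Case 2}: For any $\tau$, the function $g$ is increasing and bounded on one side. So $\inf_qg'(q,\tau)=0$, while $g'>0$.

\textbf{Case 3}: If $a$ is an atom, then
\[
g'(a,\tau)\le\frac1{p(\{a\})}\int\frac{(x-a)^2}\tau e^{-(x-a)^2/(2\tau)}\,p(dx),
\]
which tends to zero as $\tau\to0$. On the other hand, $g(q,\tau)\to q$ for each $q$ in the support. The mean value theorem between two support points gives $q_1$ with $g'(q_1,\tau)\ge1/2$ for small $\tau$. Take $q_2=a$.

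Finally, let $f''$ be smooth and decrease from $\kappa$ at $-\infty$ to $1$ at $+\infty$. Center each tilt at its mode. Dominated convergence shows that its variance tends to $1/\kappa$ as $\xi\to-\infty$ and to $1$ as $\xi\to+\infty$. So Case 1 applies when $\kappa>2$. \qed

\section{Proofs of Theorem 3 and Corollary 1}

\subsection{Proof of Part (a)}

Let $\bK=\bC^{-1}$. We first show that $\bK\succ\bG$. By Lemma \ref{lcov}, $\bC\preceq\bI/\gamma$, so
\[
\bG^{-1}-\bC=(\bI/\gamma-\bC)+\Diag(\mathbf{0},1/\hat\gamma-1/\gamma)\succeq\mathbf{0}.
\]
A nonzero null vector would have the form $(\ba,0)$, and $\ba^T\bx$ would attain equality in the Poincar\'e inequality for $\pi=\pi_{\bxi,\gamma}$ with $k=\gamma$. The first variation would then give $\E[\ba^T\nabla\psi]=\gamma\E[\psi\,\ba^T(\bx-\mm)]$ for all smooth compactly supported $\psi$. This says that $\pi(\bx)e^{\gamma\|\bx-\mm\|^2/2}$ has zero distributional derivative along $\ba$. Then $p$ is a multiple of an exponential function on almost every line parallel to $\ba$, which contradicts $\int p=1$.

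Now linearize the iteration at the fixed point. Let $\bX=(\bx,l)$ be the perturbation of $(\bx^t,\sqrt{2Nv_t})$ and $\bu$ that of $\bu^{t-1}$. Primes denote the next iterate. The perturbation of $\gamma_t$ is $-2\hat\gamma l/\ell$. In (\ref{eu}), the perturbation of $v_t$ has no first-order effect, since it multiplies $\bu^t-\bu^{t-1}$. Hence (\ref{diff}) and (\ref{eu}) give
\begin{equation}
\begin{aligned}
\bK\bX'-\bG\bX&=(\bu',0),\\
(\bH^++v\bI)\bu'-v\bu&=-\bH^+\bH\bx.
\end{aligned} \label{lin}
\end{equation}
For $\bZ=(\bX,\bu)$ with $\bu$ in the range of $\bH$, define
\begin{align*}
\mathcal{E}(\bZ)&=\|\bX\|_{\bK+\bG}^2+\|\bu\|_{\bH^++2v\bI}^2-2\bx^T\bu,\\
\mathcal{R}(\bZ)&=\|\bX\|_{\bK-\bG}^2+\|\bu\|_{\bH^+}^2.
\end{align*}
The form $\mathcal{R}$ is positive definite. Take the inner products of the two equations in (\ref{lin}) with $\bX'+\bX$ and $\bu'+\bu$, respectively, and add. The result is
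\begin{equation}
\mathcal{E}(\bZ)-\mathcal{E}(\bZ')=\mathcal{R}(\bZ+\bZ'). \label{en}
\end{equation}

Suppose that $\mathcal{E}$ is positive definite, and extend both forms to Hermitian forms. If $\bZ'=\eta\bZ$ with $\bZ\ne\mathbf{0}$, then $(1-|\eta|^2)\mathcal{E}(\bZ)=|1+\eta|^2\mathcal{R}(\bZ)$. So $|\eta|<1$ or $\eta=-1$. If $\eta=-1$, then (\ref{lin}) gives $(\bK+\bG)\bX=(\bu,0)$ and $(\bH^++2v\bI)\bu=\bH^+\bH\bx$. These imply $\mathcal{E}(\bZ)=0$, a contradiction. Thus the fixed point is stable.

Conversely, suppose that it is stable. Summing (\ref{en}) along an orbit of (\ref{lin}) gives $\mathcal{E}(\bZ^0)=\sum_{t\ge0}\mathcal{R}(\bZ^t+\bZ^{t+1})$. This is positive for $\bZ^0\ne\mathbf{0}$, because $-1$ is not an eigenvalue.

So stability is equivalent to positive definiteness of $\mathcal{E}$. Minimizing $\mathcal{E}$ over $\bu$ shows that this is (\ref{crit}). Finally, $\bK+\bG\succ2\bG$ and $\bH(\bI+2v\bH)^{-1}\preceq\bI/(2v)$. Hence (\ref{crit}) holds when $2\gamma\ge1/(2v)$, i.e., when $\alpha\ge1/4$.

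\subsection{Proof of Part (b)}

Here $v_{t+1}=T(v_t)$, where $T(v)=N^{-1}\tr(\bS^{-1}+\gamma(v)\bI)^{-1}$. The function $T$ is increasing, and
\[
T(v)/v=N^{-1}\tr\big(v\bS^{-1}+\alpha(v)\bI\big)^{-1}
\]
decreases strictly from $\infty$ to $0$. So $v_t$ converges to the unique fixed point $v$ of $T$. If the prior mean is $\bar\bx$, the remaining fixed-point equations are $\bu=\bb-\bH\bx=\bS^{-1}(\bx-\bar\bx)$. Their unique solution has $\bx$ equal to the posterior mean.

Third central moments vanish, so $\bC$ is block diagonal with upper block $(\bS^{-1}+\gamma\bI)^{-1}$. Thus (\ref{crit}) reduces to (\ref{gcrit}). The variable $l$ decouples in (\ref{lin}), and it contracts because $\bK\succ\bG$. So (\ref{gcrit}) holds if and only if the linear map $\mathbf{M}$ that (\ref{lin}) induces on $(\bx,\bu)$ has spectral radius below one.

The exact errors in $(\bx^t,\bu^{t-1})$ obey a linear recursion whose matrices tend to $\mathbf{M}$. If (\ref{gcrit}) holds, these matrices are eventually uniform contractions in a suitable norm, and the errors tend to zero.

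Conversely, suppose that UT-AMP converges for $\tau_x^0=v$, $\bs^{-1}=\mathbf{0}$ and every $\bx^0$. Every limit is the unique fixed point. Subtracting two orbits gives $\mathbf{M}^t(\bx,\mathbf{0})\to\mathbf{0}$ for all $\bx$. The second component of $\mathbf{M}(\bx,\mathbf{0})$ is $-(\bI+v\bH)^{-1}\bH\bx$, so the vectors $(\bx,\mathbf{0})$ and their images under $\mathbf{M}$ span the whole space. Hence $\mathbf{M}^t\to\mathbf{0}$, and (\ref{gcrit}) holds.

\subsection{Proof of Part (c)}

Given $\alpha\in(0,1/4)$, choose $\beta_1\in(0,1)$ with $\beta_1^2/(1+\beta_1)^2>\alpha$, and choose $N>1/\alpha$. Set $\beta_i=(N\alpha-\beta_1)/(N-1)\in(0,1)$ for $i\ge2$. Let $\bS=\Diag(\beta_i/(1-\beta_i))$ and $\bH=\bS/\alpha$. The fixed point has $v=\alpha$ and $\gamma=1$. The first diagonal element of (\ref{gcrit}) requires $1+1/\beta_1>\beta_1/(\alpha(1+\beta_1))$, which is false.

Given $\kappa>2$, let $\bS^{-1}=\Diag(1,\kappa,\ldots,\kappa)$ and $\bH=\Diag(h,0,\ldots,0)$ with $h>\kappa/(\kappa-2)$. As $N\to\infty$, $\gamma\le h/N\to0$ and $v\to1/\kappa$. The first diagonal elements of the left and right sides of (\ref{gcrit}) tend to $1$ and $h\kappa/(\kappa+2h)>1$, respectively. So (\ref{gcrit}) fails for large $N$. \qed

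\subsection{Proof of Corollary 1}

The safeguard replaces $v_t$ in (\ref{eu}), and nowhere else, by $\hat v_t=\max\{v_t,1/(4\gamma_t)\}$. That is,
\[
\bu^t=\bu^{t-1}+(\bI+\hat v_t\bH)^{-1}(\bb-\bH\bx^t-\bu^{t-1}).
\]
The fixed-point equation is still $\bu=\bb-\bH\bx$. Since the last factor vanishes at a fixed point and $\hat v_t$ is continuous in $v_t$, the update is differentiable there. Its linearization is (\ref{lin}) with $\hat v=\max\{v,1/(4\gamma)\}$ in place of $v$ in the second equation. The proof of part (a) applies and gives stability, because $2\gamma\ge1/(2\hat v)$. For a Gaussian prior the variance recursion is unchanged, so global convergence follows as in part (b). \qed

\end{document}
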